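# A Short Proof of Zhang's Conic Error Bounds under Slater Type Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang proved a global Lipschitzian error bound for the intersection of an affine subspace and a closed convex cone in $\mathbb R^n$ in two cases: when the intersection is bounded and satisfies Slater's condition, and when the affine subspace has a direction interior to the cone. His constant is $1+1/\sin\theta$, where $\theta$ is an angle defined through the dual cone. We prove both statements, with this constant, by separating a single disc from the cone. No optimality conditions, duality theorems or normal cone calculus are needed. The same hyperplane also gives the smaller constant $1/\sin\theta$. In the second case, if the cone is not the whole space, this is the least constant valid for all translates of the subspace.

**Key words:** Error bound, convex cone, Slater's condition, separation, condition number.

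**AMS subject classification:** 52A20, 90C25, 90C31.

## 1 Introduction

It is usually much easier to find the distance from a point to each of several sets than to their intersection. An error bound controls the latter distance by the former ones. Hoffman [9] showed that a bound of linear type holds for every consistent system of linear inequalities. Robinson [15] obtained such a bound for convex inequalities with a Slater point and a bounded solution set.

Zhang [17] studied the question for the set

$$\mathcal F=(b+\mathcal L)\cap\mathcal K,$$

where $b\in\mathbb R^n$, $\mathcal L$ is a linear subspace and $\mathcal K$ is a closed convex cone. Our standing hypothesis is:

**Assumption 1** $\mathcal F\neq\emptyset$.

The main result of [17] consists of its Theorems 2.1 and 2.2. They assert that

$$\operatorname{dist}(z,\mathcal F)\le\kappa\,\bigl(\operatorname{dist}(z,b+\mathcal L)+\operatorname{dist}(z,\mathcal K)\bigr)\quad\text{for all }z\in\mathbb R^n \tag{1.1}$$

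if either $\mathcal F$ is bounded and meets $\operatorname{int}\mathcal K$, or $\mathcal L$ meets $\operatorname{int}\mathcal K$. The constant is $\kappa=1+1/\sin\theta$. In the first case $\theta$ bounds from below the angles between $\mathcal L^\perp$ and the faces of the dual cone complementary to feasible points. In the second it is the angle between $\mathcal L^\perp$ and the whole dual cone, so that $\kappa$ does not depend on $b$. Ding and Udell [7] apply the first case to the sensitivity analysis of conic programs.

Two kinds of proof are established for bounds of this type.

The first moves an infeasible point towards a fixed Slater point, or along a fixed interior direction. This idea goes back to Gubin, Polyak and Raik [8] and Robinson [15], and a concise version is Lemma 2 of Nedić, Ozdaglar and Parrilo [12]. For bounds based on interior directions, see Hu and Wang [10] and Deng and Hu [6]. These arguments are very short, but they do not give Zhang's constant. The feasible point they construct can be too far away by an arbitrarily large factor (Examples 3.1 and 3.2).

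The second kind works with dual vectors. Zhang uses the Karush–Kuhn–Tucker (KKT) conditions for the projection onto $\mathcal F$ and estimates both multipliers. General dual descriptions of error bounds have been obtained from Fenchel duality by Burke and Tseng [5], from normal cones of intersections by Bauschke, Borwein and Li [2], Ng and Yang [13] and Burke and Deng [4], and from coderivatives by Zheng and Ng [18].

Our proof reaches Zhang's constant without these tools. Separating a convex set from the largest open ball about a point that misses it is the textbook proof of minimum norm duality; see Luenberger [11, Chapter 5]. We take the ball *inside $b+\mathcal L$* and separate it *from $\mathcal K$ instead of $\mathcal F$*. The normal vector then belongs to the dual cone from the start, and it never has to be split into multipliers. The resulting inequality is of the type known from the works above, and what we offer is its short derivation.

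Section 2 contains the proof. Section 3 sharpens the constant and compares it with the constants from the first kind of argument. Section 4 summarizes what is gained.

All norms are Euclidean, and $B(d,r)$ is the closed ball with center $d$ and radius $r>0$. The orthogonal projector onto $\mathcal L$ is $P$, and the dual cone is $\mathcal K^*=\{\mu\mid \mu^Tx\ge0\text{ for all }x\in\mathcal K\}$. We quote one result, the separation theorem [16, Theorem 11.3]: *if $\mathcal C,\mathcal D\subseteq\mathbb R^n$ are nonempty, convex and disjoint, then some unit vector $\mu$ satisfies $\mu^Tu\le\mu^Tx$ for all $u\in\mathcal D$ and $x\in\mathcal C$.*

## 2 Convex conic systems and separation

We first fix the quantities in the error bound. The cone $\mathcal K$ need not be pointed.

**Definition 2.1** The constraint violation at $z\in\mathbb R^n$ is

$$v(z)=\operatorname{dist}(z,b+\mathcal L)+\operatorname{dist}(z,\mathcal K).$$

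Further, put

$$\begin{aligned}
\sigma&=\inf\{\|P\mu\|\mid \mu\in\mathcal K^*,\ \|\mu\|=1,\ \mu^Tx=0\text{ for some }x\in\mathcal F\},\\
\sigma_0&=\inf\{\|P\mu\|\mid \mu\in\mathcal K^*,\ \|\mu\|=1\},
\end{aligned}$$

where the infimum of an empty set is taken to be $1$.

Thus $0\le\sigma_0\le\sigma\le1$, and $\sigma_0$ does not depend on $b$. For a unit vector $\mu$, the number $\|P\mu\|$ is the sine of the angle between $\mu$ and $\mathcal L^\perp$. Hence $\sigma$ and $\sigma_0$ are the best values of $\sin\theta$ in Theorems 2.1 and 2.2 of [17], respectively.

**Lemma 2.1** *Under Assumption 1, every $y\in b+\mathcal L$ satisfies $\sigma\operatorname{dist}(y,\mathcal F)\le\operatorname{dist}(y,\mathcal K)$.*

**Proof.** We may suppose that $s=\operatorname{dist}(y,\mathcal F)>0$. The disc

$$\mathcal D=\{y+w\mid w\in\mathcal L,\ \|w\|<s\}$$

lies in $b+\mathcal L$ and misses $\mathcal F$, so it misses $\mathcal K$. Let the unit vector $\mu$ separate $\mathcal D$ from $\mathcal K$. Since $\mathcal K$ is a cone, the function $u\mapsto\mu^Tu$ is nonnegative on $\mathcal K$ and nonpositive on $\operatorname{cl}\mathcal D$. It therefore vanishes at the point of $\mathcal F$ nearest to $y$, which lies in both sets. This gives $\|P\mu\|\ge\sigma$. Its maximum on $\operatorname{cl}\mathcal D$ is $\mu^Ty+s\|P\mu\|\le0$. So for every $x\in\mathcal K$,

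$$s\sigma\le s\|P\mu\|\le-\mu^Ty\le\mu^T(x-y)\le\|x-y\|. \tag{2.1}$$

Minimize over $x$. □

The two regularity conditions serve only to make $\sigma$ positive and $\mathcal F$ nonempty.

**Assumption 2** $(b+\mathcal L)\cap\operatorname{int}\mathcal K\ne\emptyset$ *and $\mathcal F$ is bounded.*

**Assumption 3** $\mathcal L\cap\operatorname{int}\mathcal K\ne\emptyset$.

**Theorem 2.1** (Zhang [17])

*(a) Under Assumption 2, we have $\sigma>0$, and (1.1) holds with $\kappa=1+1/\sigma$.*

*(b) Under Assumption 3, we have $\sigma_0>0$. For every $b\in\mathbb R^n$, the set $b+\mathcal L$ meets $\operatorname{int}\mathcal K$, and (1.1) holds with $\kappa=1+1/\sigma_0$.*

**Proof.** Choose $B(d,r)\subseteq\mathcal K$, with $d\in b+\mathcal L$ in case (a) and $d\in\mathcal L$ in case (b). Every unit vector $\mu\in\mathcal K^*$ satisfies $\mu^Td\ge r$, because $d-r\mu\in\mathcal K$.

In case (a), if $\mu^Tx=0$ with $x\in\mathcal F$, then $d-x\in\mathcal L$ and

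$$r\le\mu^T(d-x)\le\|P\mu\|\operatorname{diam}\mathcal F.$$

Hence $\sigma>0$. In case (b), we have $b+td\in\operatorname{int}\mathcal K$ whenever $tr>\|b\|$, and $r\le\mu^Td\le\|P\mu\|\,\|d\|$ gives $\sigma\ge\sigma_0>0$.

Given $z$, let $y$ be its projection onto $b+\mathcal L$. Both $\|z-y\|$ and $\operatorname{dist}(y,\mathcal K)$ are at most $v(z)$. By Lemma 2.1,

$$\operatorname{dist}(z,\mathcal F)\le\|z-y\|+\operatorname{dist}(y,\mathcal F)\le(1+1/\sigma)\,v(z).\qquad\square$$

This completes the proof of Zhang's theorem.

Theorems 2.3–2.5 of [17] extend it to several cones, without stating a constant. For these the classical construction [8, 12, 15] is enough. We record it with a parameter $\tau$, so that one computation covers both a Slater point ($\tau=1$) and an interior direction ($\tau=0$).

**Theorem 2.2** *Let $\mathcal K_0,\dots,\mathcal K_m$ be closed convex cones, let $\mathcal G=\bigcap_{i=0}^m(b_i+\mathcal K_i)$, and let $\tau\in\{0,1\}$. Suppose that $d\in\tau b_0+\mathcal K_0$, that $B(d,r)\subseteq\tau b_i+\mathcal K_i$ for $i=1,\dots,m$, and that $\|d-\tau x\|\le R$ for all $x\in\mathcal G$. Then $\mathcal G\neq\emptyset$ and*

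$$\operatorname{dist}(z,\mathcal G)\le(1+R/r)\sum_{i=0}^m\operatorname{dist}(z,b_i+\mathcal K_i)\quad\text{for all }z\in\mathbb R^n.$$

**Proof.** Write the sum as $tr$. If $t=0$, then $z\in\mathcal G$. Otherwise let $p_i$ be the projection of $z$ onto $b_i+\mathcal K_i$. Since $\|p_0-p_i\|\le tr$,

$$p_0+td=p_i+t\bigl(d+(p_0-p_i)/t\bigr)\in(1+\tau t)b_i+\mathcal K_i,\qquad i=0,\dots,m.$$

Hence $x=(p_0+td)/(1+\tau t)$ lies in $\mathcal G$. As $x-p_0=t(d-\tau x)$, we obtain $\|z-x\|\le tr+tR$. □

If $\tau=1$ and $\mathcal G$ is bounded, a finite $R$ exists, which gives Theorem 2.3 of [17]. If $\tau=0$, we may take $R=\|d\|$ for all shifts $b_i$. This gives Theorem 2.4 and, for closed cones, Theorem 2.5 of [17].

## 3 The error bound constant and the condition number

The number $\sigma_0$ is a known condition measure. It is the distance to infeasibility $\nu(\mathcal L)$ of Peña and Roshchina [14], which in the Euclidean norm equals the Grassmannian distance studied by Belloni and Freund [3] and Amelunxen and Bürgisser [1]. Inequality (2.1) identifies its reciprocal as the exact constant in Theorem 2.1(b). For general formulas for error bound constants, see [5, 18].

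**Theorem 3.1** *Under Assumption 1,*

$$\sigma\operatorname{dist}(z,\mathcal F)\le v(z)\quad\text{for all }z\in\mathbb R^n.$$

*In particular, the constants in Theorem 2.1 can be lowered to $1/\sigma$ and $1/\sigma_0$. If Assumption 3 holds and $\mathcal K\ne\mathbb R^n$, then $1/\sigma_0$ is the least $\kappa$ for which (1.1) holds for every $b$.*

**Proof.** Let $y$ and $x$ be the projections of $z$ onto $b+\mathcal L$ and $\mathcal K$, respectively. Put $\alpha=\|z-y\|$, $\beta=\|z-x\|$ and $s=\operatorname{dist}(y,\mathcal F)$. Since $z-y\in\mathcal L^\perp$, we have $\operatorname{dist}(z,\mathcal F)^2=s^2+\alpha^2$. The case $s=0$ is therefore clear.

For $s>0$, take $\mu$ from the proof of Lemma 2.1 and write $\|P\mu\|=\sin\varphi$ and $\|\mu-P\mu\|=\cos\varphi$. By (2.1),

$$s\sin\varphi\le\mu^T(x-z)+\mu^T(z-y)\le\beta+\alpha\cos\varphi.$$

Since $\sigma\le\sin\varphi$, it follows that

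$$\sigma^2(s^2+\alpha^2)\le(\beta+\alpha\cos\varphi)^2+\alpha^2\sin^2\varphi\le(\alpha+\beta)^2=v(z)^2.$$

For the last assertion, suppose that $\kappa$ is valid for every $b$. As $\mathcal K\neq\mathbb R^n$, there is a unit vector $\mu\in\mathcal K^*$ with $\|P\mu\|=\sigma_0$. Take $z=b=-\mu$. Then $v(z)\le1$, because $0\in\mathcal K$. For each $u\in\mathcal F$ we have $u-z\in\mathcal L$, so

$$1\le\mu^T(u-z)\le\sigma_0\|u-z\|.$$

Thus $\kappa\ge\operatorname{dist}(z,\mathcal F)\ge1/\sigma_0$. □

The next two examples show that the construction in Theorem 2.2 cannot yield the constants of Theorem 2.1, however the fixed vector $d$ and the step length are chosen.

**Example 3.1** For $M>0$, let $\mathcal K=\mathbb R^4_+$ and

$$b+\mathcal L=\{x\mid x_1+x_3=1,\ x_2+x_4=M\}.$$

Assumption 2 holds. If a unit vector $\mu=(p,q)\in\mathbb R^2_+\times\mathbb R^2_+$ is orthogonal to a feasible point, then $p^Tq=0$, so $\|P\mu\|^2=\|p-q\|^2/2=1/2$. Zhang's constant is therefore $1+\sqrt2$ for every $M$.

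Now fix any $d\in\mathcal F$. By symmetry we may assume $d_2\ge M/2$. The point $y=(-1,0,2,M)$ lies in $b+\mathcal L$ and has $v(y)=1$. Since $0\le d_1\le1$, the point $y+\lambda(d-y)$ can be feasible only if $\lambda\ge1/2$. Its distance from $y$ is then at least $M/4$.

**Example 3.2** Let $n=2k$, $\mathcal K=\mathbb R^n_+$ and $\mathcal L=\{(w,w)\mid w\in\mathbb R^k\}$. Assumption 3 holds. A unit vector $\mu=(p,q)\ge0$ has $\|P\mu\|^2=\|p+q\|^2/2\ge1/2$, with equality when $q=0$. Again Zhang's constant is $1+\sqrt2$.

Fix any $d\in\mathcal L\cap\operatorname{int}\mathcal K$ and let $d_j$ be its smallest entry. Take $y=b=-e_j$, where $e_j$ is the $j$th coordinate vector. Then $v(y)=1$, but $y+td\in\mathcal K$ forces $\|td\|\ge\|d\|/d_j\ge\sqrt n$.

## 4 Conclusions

Under either Assumption 2 or Assumption 3, Zhang's error bound, including its constant, follows from one separating hyperplane and the chain (2.1). Compared with [17], the proof dispenses with Moreau's decomposition, the KKT system and the estimates for its two multipliers. A one-line inequality replaces the two lemmas and the compactness argument that keep the angle away from zero. The same hyperplane also lowers the constant by one.

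We know of no simpler proof of the theorem with its stated constant, although an argument this brief may have been noticed before. If only the existence of some constant is wanted, the classical construction is about as short and needs no separation. For that weaker statement we claim only the merging of its two cases in Theorem 2.2. The further results of [17], on restricted regions and on Hoffman's constant, are not treated here.
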